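# An Augmented Lagrangian Algorithm with Random Quadrature for Semi-Infinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Wang proved a perturbation theorem for a smooth augmented Lagrangian method in semi-infinite programming. It needs no boundedness condition, but it requires exact integrals over the index set. We extend it to averages of independent copies of any unbiased quadrature rule with nonnegative weights. As in their work, the problem is feasible, the objective is bounded below, and subproblems are solved globally up to a vanishing tolerance. The objective values converge almost surely to a constant, however slowly the sample grows. For convex problems this constant equals the limit under exact integration, with no compactness, coercivity or Slater condition. In that case we also express the limit through random subproblems with $n$ constraints, where $n$ is the number of variables, and prove a finite-sample bound whose sampling term has the optimal order $n/N$. Among methods that see only finitely many constraints per iteration, no deterministic method retains the guarantee of exact integration on all smooth convex problems (with the optimal value not required to be attained), and no randomized method retains it on all smooth problems.

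## 1. Introduction

This paper concerns the semi-infinite program (SIP)

$$\inf\{f(x)\mid x\in X\},\qquad X=\{x\in\mathbb R^n\mid g(x,s)\le 0\ \text{for all } s\in\Omega\}. \tag{1.1}$$

Here $\Omega\subset\mathbb R^m$ is nonempty and compact, and $f$ and $g$ are continuously differentiable. Our standing assumptions are

$$X\ne\emptyset,\qquad \underline f:=\inf_{x\in\mathbb R^n}f(x)>-\infty. \tag{1.2}$$

An optimal solution need not exist. We call the problem *convex* if $f$ and all the functions $g(\cdot,s)$ are convex.

Fix a Borel probability measure $\mu$ with support $\Omega$, write $[t]_+=\max\{t,0\}$, and put

$$\varphi(x)=\int_\Omega[g(x,s)]_+\,d\mu(s),\qquad \theta(\varepsilon)=\inf\{f(x)\mid\varphi(x)\le\varepsilon\},\qquad v=\lim_{\varepsilon\downarrow0}\theta(\varepsilon). \tag{1.3}$$

Then $X$ is the zero set of $\varphi$, the optimal value is $\theta(0)$, and $v\le\theta(0)$. Equality holds exactly when the perturbation function $\theta$ is lower semicontinuous at zero.

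The relation between augmented Lagrangians and asymptotic values such as $v$ goes back to Rockafellar [1]; see [2, 3] for general convergence theories. Liu and Wang [4, Theorem 3.3] applied a smoothed augmented Lagrangian to the constraint $\varphi(x)=0$. They showed that the objective values and the augmented Lagrangian values tend to $v$, even when the iterates are unbounded. Related integral methods are studied in [5–7].

In a computation, the integral is usually replaced by a finite sum. The standard justification is uniform convergence in $x$, which is unavailable here: already for $g(x,s)=xs$ on $\Omega=[0,1]$, the Monte Carlo error in $\varphi$ is almost surely unbounded. The general consistency results known to us assume a compact domain, a bounded solution set or coercivity. This applies to sample average approximation [8, Section 5.1], to the scenario approach [9, 10], and to sampled primal-dual methods [11]. Risk minimization without a minimizer is treated in [12], for classification losses of linear predictors. The scenario bounds in [13, 14] control the probability of constraint violation, but do not identify the limit of the objective values.

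We replace $\mu$ in the algorithm of [4] by an average of $N_k$ independent unbiased quadrature rules, where $N_k\to\infty$ at any speed. The results are as follows.

1. The three conclusions of the perturbation theorem hold almost surely, with a nonrandom limit $v_*\le v$. No convexity is needed, and the sample size need not be tied to the penalty parameter. The constant rule $\mu$ gives back the theorem of [4].
2. For every convex problem, $v_*=v$. Moreover, $v$ is the essential supremum of the asymptotic values of the subproblems with $n$ sampled constraints. The iterates satisfy a finite-sample bound in terms of a truncated perturbation function. Its sampling term has order $n/N$, independently of $m$, $\mu$ and the size of the data, and this order is optimal.
3. The linear growth condition on the smoothing function in [4] can be dropped if the rule is finite or the problem is convex. This admits the function $e^t$, which is used in the experiments of [4] but is excluded by its theorem.
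4. For nonconvex problems, $v_*<v$ can occur. No method based on finitely many constraint queries per iteration can remove this loss. For convex problems, deterministic queries do not suffice.

Section 2 describes the algorithm. Section 3 proves the perturbation theorem and its corollaries. Section 4 contains examples and the two impossibility results.

## 2. Sampled Augmented Lagrangian Algorithm

Let $\mathcal P$ be the compact metric space of Borel probability measures on $\Omega$, with the weak topology. The function

$$V(x,\nu)=\int_\Omega[g(x,s)]_+\,d\nu(s) \tag{2.1}$$

is continuous on $\mathbb R^n\times\mathcal P$. It is convex in $x$ if the problem is convex.

An *unbiased rule* is a random element $\nu$ of $\mathcal P$ such that $\mathbb E\int h\,d\nu=\int h\,d\mu$ for every continuous $h$. It is *finite* if its support is almost surely finite. The basic example is the *Monte Carlo rule* $\nu=\delta_s$, with $s$ drawn from $\mu$. Stratified samples are finite unbiased rules too, as are randomly shifted lattices for Lebesgue measure on the unit cube. The constant rule $\nu=\mu$ represents exact integration.

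Let $\nu_1,\nu_2,\dots$ be independent copies of an unbiased rule, and set

$$\mu_N=\frac1N\sum_{i=1}^N\nu_i,\qquad \varphi_N(x)=V(x,\mu_N). \tag{2.2}$$

The asymptotic value of a sampled subproblem is

$$w(\nu_1,\dots,\nu_M)=\lim_{t\downarrow0}\ \inf\{f(x)\mid V(x,\nu_i)<t,\ i=1,\dots,M\}. \tag{2.3}$$

The infimum is upper semicontinuous in $(\nu_1,\dots,\nu_M)$. Hence $w$ is a Borel function, with values in $[\underline f,\theta(0)]$. Define the constant

$$v_*=\sup_{M\ge1}\ \operatorname{ess\,sup}\,w(\nu_1,\dots,\nu_M) \tag{2.4}$$

and the truncated perturbation function

$$\bar\theta(\varepsilon)=\inf\{f(x)\mid \mathbb E\min\{1,V(x,\nu)\}\le\varepsilon\}. \tag{2.5}$$

The function $\bar\theta$ is nonincreasing, and $\bar\theta\le\theta$.

The smoothing function $\psi:\mathbb R\to\mathbb R$ is continuously differentiable and nondecreasing, with $\psi(t)\ge[t]_+$. These are conditions (a) and (b) of [4]. In place of its condition (c), $\psi(t)/t\to1$, we assume throughout:

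**(A)** The rule is finite, or the problem is convex, or $\limsup_{t\to+\infty}\psi(t)/t<\infty$.

The augmented Lagrangian at iteration $k$ is

$$F_k(x)=f(x)+\lambda_kc_k(x)+\frac{\rho_k}2c_k(x)^2,\qquad c_k(x)=r_k\int_\Omega\psi\Big(\frac{g(x,s)}{r_k}\Big)\,d\mu_{N_k}(s). \tag{2.6}$$

This is the function used in [4], with $\mu_{N_k}$ in place of $\mu$. Note that $c_k\ge\varphi_{N_k}\ge0$.

**Algorithm 2.1.** Choose $r_0,\varepsilon_0,\rho_0>0$ and put $k=0$.

*Step 1.* Choose an integer $N_k\ge1$ and a multiplier $\lambda_k\in[0,r_k^{-1/2}]$. Find $x_k$ with

$$F_k(x_k)\le\inf_{x\in\mathbb R^n}F_k(x)+\varepsilon_k. \tag{2.7}$$

*Step 2.* Put $r_{k+1}=r_k/2$ and $\varepsilon_{k+1}=\varepsilon_k/2$. If $\varphi_{N_k}(x_k)>\varepsilon_k$, put $\rho_{k+1}=2\rho_k$. Otherwise choose $\rho_{k+1}\in\{\rho_k,2\rho_k\}$.

*Step 3.* Increase $k$ by one and return to Step 1.

Step 1 is well defined because $F_k\ge\underline f$. A *run* is any sequence of admissible choices with $N_k\to\infty$. The choices may depend on the sample in any way. We write

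$$e_k=\varepsilon_k+\lambda_kr_k\psi(0)+\frac{\rho_k}2r_k^2\psi(0)^2. \tag{2.8}$$

Since $\rho_k\le2^k\rho_0$, every run has $e_k=O(2^{-k/2})$.

## 3. Convergence Properties

The perturbation theorem rests on five lemmas. The first replaces compactness in the convex case. Its proof uses the classical reduction along recession directions; compare [15, Sections 21 and 27].

**Lemma 3.1.** *Let $(T,P)$ be a probability space and $E$ a finite-dimensional Euclidean space. Let $H:E\times T\to[0,\infty)$ be convex in its first argument and integrable in its second. Then every sequence $\{z_j\}\subset E$, bounded or not, satisfies*

$$\inf_{x\in E}\int H(x,\tau)\,dP(\tau)\le\int\limsup_{j\to\infty}H(z_j,\tau)\,dP(\tau). \tag{3.1}$$

*Proof.* We use induction on $\dim E$. Let $h(\tau)=\limsup_jH(z_j,\tau)$. We may assume that $h$ is integrable and, after removing a null set, finite everywhere. Passing to a subsequence can only decrease $h$.

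If a subsequence converges to a point $z$, then $H(z,\tau)\le h(\tau)$, because finite convex functions are continuous. This gives (3.1), and it covers dimension zero.

Otherwise we may assume that $|z_j|\to\infty$ and $z_j/|z_j|\to d$. Fix $x\in E$ and $t>0$, and let $\alpha_j=t/|z_j|$. Then $(1-\alpha_j)x+\alpha_jz_j\to x+td$. Convexity and the finiteness of $h$ give

$$H(x+td,\tau)\le\lim_{j\to\infty}\big[(1-\alpha_j)H(x,\tau)+\alpha_jH(z_j,\tau)\big]=H(x,\tau).$$

Hence $\widetilde H(x,\tau)=\lim_{t\to\infty}H(x+td,\tau)$ exists. It is convex in $x$, constant along $d$, and satisfies $0\le\widetilde H\le H$. By dominated convergence,

$$\int\widetilde H(x,\tau)\,dP=\lim_{t\to\infty}\int H(x+td,\tau)\,dP\ge\inf_{y\in E}\int H(y,\tau)\,dP.$$

The projection $z_j'$ of $z_j$ onto $d^\perp$ satisfies $\widetilde H(z_j',\tau)\le H(z_j,\tau)$. The induction hypothesis for $\widetilde H$ on $d^\perp$ now gives (3.1). ∎

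**Lemma 3.2.** *We have $v_*\le v$. Almost surely, every run satisfies $\varphi_{N_k}(x_k)\to0$ and, for all $k$,*

$$f(x_k)\le F_k(x_k)\le v_*+e_k,\qquad \varphi_{N_k}(x_k)^2\le\frac{2(v_*+e_k-\underline f)}{\rho_k}. \tag{3.2}$$

*Proof.* Choose $z_j$ with $\varphi(z_j)\le2^{-j}$ and $f(z_j)\to v$. Then $\mathbb E\sum_jV(z_j,\nu_i)<\infty$. Almost surely, therefore, $V(z_j,\nu_i)\to0$ for every $i$, and so $w(\nu_1,\dots,\nu_M)\le v$ for every $M$. Thus $v_*\le v$.

By (2.4), almost every sample satisfies $w(\nu_1,\dots,\nu_M)\le v_*$ for all $M$. Fix such a sample, with all supports finite if the rule is finite. Fix a run and an index $k$, and write $N=N_k$, $r=r_k$ and $W=w(\nu_1,\dots,\nu_N)$. We claim that some sequence $\{y_j\}$ satisfies

$$\limsup_jf(y_j)\le W,\qquad \limsup_j\int\psi(g(y_j,s)/r)\,d\mu_N(s)\le\psi(0). \tag{3.3}$$

By (2.3), there are points $u_j$ with $f(u_j)\to W$ and $\varphi_N(u_j)\le2^{-j}$. In particular, $[g(u_j,s)]_+\to0$ for $\mu_N$-almost every $s$. We consider the alternatives in (A).

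*Case 1: the rule is finite.* The integral in (3.3) is a finite sum, so we can take $y_j=u_j$.

*Case 2: $\psi$ grows at most linearly.* There is $L$ with $\psi(t)\le\psi(0)+L[t]_+$ for all $t$. Again we can take $y_j=u_j$.

*Case 3: the problem is convex.* Put

$$\Psi(t)=\int_0^{[t]_+}\max_{0\le a\le b}\psi'(a)\,db.$$

This function is convex and nondecreasing, vanishes for $t\le0$, and satisfies $\psi\le\psi(0)+\Psi$. For each integer $\ell\ge1$, apply Lemma 3.1 to the measure $\mu_N$, the sequence $\{u_j\}$ and the function $f(x)-\underline f+\ell\,\Psi(g(x,s)/r)$. We obtain a point $y_\ell$ with

$$f(y_\ell)+\ell\int\Psi(g(y_\ell,s)/r)\,d\mu_N(s)\le W+1/\ell.$$

Since $f\ge\underline f$, these points satisfy (3.3).

By (3.3) and (2.7), $F_k(x_k)\le W+e_k\le v_*+e_k$. The rest of (3.2) follows from $c_k\ge\varphi_{N_k}\ge0$. If $\rho_k\to\infty$, then (3.2) gives $\varphi_{N_k}(x_k)\to0$. Otherwise $\rho_k$ is doubled only finitely often, so $\varphi_{N_k}(x_k)\le\varepsilon_k$ for all large $k$. ∎

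**Lemma 3.3.** *Almost surely, all sequences $N_k\to\infty$ and $\{y_k\}\subset\mathbb R^n$ with $\varphi_{N_k}(y_k)\to0$ satisfy $\liminf_kf(y_k)\ge v_*$.*

*Proof.* Fix a rational $a<v_*$. By (2.3) and (2.4), there are $M$ and $t>0$ such that the event

$$\inf\{f(x)\mid V(x,\nu_i)<t,\ i=1,\dots,M\}>a \tag{3.4}$$

has probability $p>0$. Divide the sample into consecutive blocks of length $M$, and call a block good if it satisfies (3.4). By the strong law of large numbers, almost surely the first $N$ rules contain at least $pN/(2M)$ good blocks for all large $N$.

If $f(x)\le a$, every good block contains an index $i$ with $V(x,\nu_i)\ge t$. Thus, for all large $N$,

$$f(x)\le a\quad\Longrightarrow\quad\varphi_N(x)\ge\frac{pt}{2M}.$$

Consequently $f(y_k)>a$ for all large $k$. Intersecting over the rational numbers $a<v_*$ completes the proof. ∎

The next lemma is a quantitative estimate for convex problems. We represent the truncated violation as a violation probability by using random thresholds. We then apply a subsampling argument of the Clarkson–Shor type [16]. The closest earlier estimate is the sampling-and-discarding bound of Campi and Garatti [14].

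**Lemma 3.4.** *Let the problem be convex, and let $N\ge1$ and $t\ge0$. With probability at least $1-2^{-t}$,*

$$f(x)\ge\bar\theta\Big(15\,\varphi_N(x)+\frac{3(n+6+t)}N\Big)\qquad\text{for all }x\in\mathbb R^n. \tag{3.5}$$

*Proof.* Fix an integer $q\ge1$ and numbers $\eta>0$ and $a<\bar\theta(\eta)$. Let $C=\{x\mid f(x)\le a\}$, and let $A$ be the event that some $x\in C$ has $N\varphi_N(x)\le q$. This event is a countable union of closed sets. We first prove

$$\mathbb P(A)\le2^{n+1+4q}e^{-\eta N/4}. \tag{3.6}$$

If $\eta\ge1$, then $C$ is empty, so we assume $\eta<1$.

Let $U_1,\dots,U_N$ be uniform on $(0,1)$, and let $I$ be a uniformly random subset of $\{1,\dots,N\}$. These are independent of each other and of the sample. The sets $C_i=\{x\mid V(x,\nu_i)\le U_i\}$ are closed and convex. Since $a<\bar\theta(\eta)$, every fixed $x\in C$ satisfies

$$\mathbb P(x\notin C_i)=\mathbb E\min\{1,V(x,\nu)\}>\eta. \tag{3.7}$$

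For an index set $K$, let $z_K$ be the point of least norm in $C\cap\bigcap_{i\in K}C_i$, if this set is nonempty. It depends measurably on $(\nu_i,U_i)_{i\in K}$ [17, Chapter 14]. Let $B$ be the event that $z_I$ exists and that the number $Z$ of indices $i\notin I$ with $z_I\notin C_i$ is at most $2q$. We bound $\mathbb P(B)$ from both sides.

Condition on $I$ and on $(\nu_i,U_i)_{i\in I}$. If $z_I$ exists, then by (3.7) the variable $Z$ is binomial with $N-|I|$ trials and success probability greater than $\eta$. Markov's inequality for $2^{-Z}$ gives

$$\mathbb P(B)\le4^q\,\mathbb E(1-\eta/2)^{N-|I|}=4^q(1-\eta/4)^N\le4^qe^{-\eta N/4}. \tag{3.8}$$

For the lower bound, fix a sample in $A$ and a point $x\in C$ with $N\varphi_N(x)\le q$. The set $D=\{i\mid x\notin C_i\}$ has expected size at most $q$ with respect to the $U_i$. Hence $|D|\le2q$ with probability at least $1/2$. Fix such values of the $U_i$. The point $z=z_{D^c}$ exists, because $x$ lies in the set that defines it.

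The convex set $C'=C\cap\{y\mid |y|<|z|\}$ does not meet $\bigcap_{i\notin D}C_i$. By Helly's theorem, at most $n+1$ of the sets $C'$ and $C_i$, $i\notin D$, already have empty intersection. One of them is $C'$, since all the others contain $z$. Thus $z_K=z$ for some $K\subset D^c$ with $|K|\le n$.

With probability at least $2^{-n-2q}$ we have $K\subset I\subset D^c$. In that case $z_I=z$, and $z$ lies in every $C_i$ with $i\notin D$, so $B$ occurs. Therefore

$$\mathbb P(B)\ge2^{-n-1-2q}\,\mathbb P(A).$$

Together with (3.8), this proves (3.6).

Now take $\eta_q=3(n+1+5q+t)/N$. Since $e^{-3/4}<1/2$, the right side of (3.6) is at most $2^{-q-t}$. Let $a\uparrow\bar\theta(\eta_q)$ and sum over $q\ge1$. Outside an event of probability at most $2^{-t}$, the inequality $N\varphi_N(x)\le q$ implies $f(x)\ge\bar\theta(\eta_q)$, for all $x$ and $q$. The choice $q=\lfloor N\varphi_N(x)\rfloor+1$ gives (3.5). ∎

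We can now identify $v_*$. Formula (3.9) below is an almost-everywhere counterpart of the Helly-type reduction theorems for convex SIP; see [18].

**Lemma 3.5.** *The equality $v_*=v$ holds in each of the following cases.*

(a) *The rule is $\nu=\mu$.*

(b) *The problem is convex. In this case*

$$v=\lim_{\varepsilon\downarrow0}\bar\theta(\varepsilon)=\operatorname{ess\,sup}\,w(\nu_1,\dots,\nu_n). \tag{3.9}$$

(c) *The sublevel sets of $f$ are bounded.*

(d) *The rule is the Monte Carlo rule, $g$ is bounded above on $\mathbb R^n\times\Omega$, and for each $t>0$ the sets $\{s\in\Omega\mid g(x,s)>t\}$, $x\in\mathbb R^n$, form a class of finite VC dimension.*

*Proof.* Part (a) follows from the definitions.

(b) Let $\bar v=\lim_{\varepsilon\downarrow0}\bar\theta(\varepsilon)$, so that $\bar v\le v$. Choose $z_j$ with $f(z_j)\to\bar v$ and $\mathbb E\min\{1,V(z_j,\nu)\}\le2^{-j}$. Then $V(z_j,\nu)\to0$ almost surely. Lemma 3.1, applied to $f(x)-\underline f+\ell V(x,\nu)$, gives points $y_\ell$ with

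$$f(y_\ell)+\ell\varphi(y_\ell)\le\bar v+1/\ell.$$

Hence $\varphi(y_\ell)\to0$ and $v\le\liminf_\ell f(y_\ell)\le\bar v$. Thus $v=\bar v$.

Next apply (3.5) with $t=1$ to a sequence along which $\varphi_N\to0$ and $f\to w(\nu_1,\dots,\nu_N)$. With probability at least $1/2$,

$$w(\nu_1,\dots,\nu_N)\ge\bar\theta\big(3(n+8)/N\big).$$

Letting $N\to\infty$ gives $v_*\ge\bar v=v$. By Lemma 3.2, $v_*=v$.

Finally, let $M\ge n$ and $t>0$. The convex sets $\{x\mid V(x,\nu_i)<t\}$ all contain $X$. If their intersection misses $\{f\le a\}$, Helly's theorem shows that the intersection of some $n$ of them misses it too. The infimum in (2.3) is therefore the maximum of the corresponding infima over the $n$-element subsets of the indices. This identity persists as $t\downarrow0$. Since $w$ does not decrease when a rule is added, the supremum in (2.4) is attained at $M=n$.

(c) Let $a<v$. Every point $x$ of the compact set $C=\{f\le a\}$ has $\varphi(x)>0$. Hence $V(x,\sigma)>0$ for some $\sigma$ in the support of the law of $\nu$. By continuity and compactness, there are $t>0$, open sets $O_1,\dots,O_M$ covering $C$, and sets $S_i\subset\mathcal P$ of positive probability such that $V\ge t$ on each $O_i\times S_i$. With positive probability $\nu_i\in S_i$ for all $i\le M$, and then $w(\nu_1,\dots,\nu_M)\ge a$. Thus $v_*\ge v$.

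(d) Let $a<v$, and let $L>0$ be an upper bound for $g$. There is $t>0$ with $\varphi>2t$ on $C=\{f\le a\}$. Consequently $\mu\{s\mid g(x,s)>t\}\ge t/L$ for all $x\in C$.

By the Vapnik–Chervonenkis theorem [19], empirical frequencies converge uniformly, in probability, on a countable class of finite VC dimension. Apply this with $x$ in a countable dense subset of $C$. For some $M$, with positive probability, $\max_{i\le M}g(x,s_i)>t$ on that subset. By continuity the maximum is at least $t$ on $C$, so $w(\nu_1,\dots,\nu_M)\ge a$. Again $v_*\ge v$. ∎

**Theorem 3.6.** *Assume (1.2) and (A). Almost surely, every run of Algorithm 2.1 satisfies*

(i) $\lim_{k\to\infty}f(x_k)=v_*$;

(ii) $\lim_{k\to\infty}F_k(x_k)=v_*$;

(iii) $\lim_{k\to\infty}\big[\lambda_kc_k(x_k)+\tfrac{\rho_k}{2}c_k(x_k)^2\big]=0$.

*One has $v_*\le\lim_{\varepsilon\downarrow0}\theta(\varepsilon)$, with equality for every convex problem and in the other cases of Lemma 3.5.*

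*If the problem is convex, the limit is given by (3.9). Moreover, for each $N\ge1$ and $t\ge0$, with probability at least $1-2^{-t}$, every iterate with $N_k=N$ then satisfies*

$$\bar\theta\Big(15\,\varphi_N(x_k)+\frac{3(n+6+t)}N\Big)\le f(x_k)\le F_k(x_k)\le v+e_k. \tag{3.10}$$

*Proof.* On the intersection of the almost sure events of Lemmas 3.2 and 3.3, every run satisfies

$$v_*\le\liminf_kf(x_k)\le\limsup_kF_k(x_k)\le v_*.$$

Since $f(x_k)\le F_k(x_k)$, this proves (i) and (ii). Subtraction gives (iii). The statements about the limit follow from Lemmas 3.2 and 3.5. Finally, (3.10) combines (3.2) and (3.5). ∎

The residual $\varphi_N(x_k)$ in (3.10) is computed in Step 2. If the penalty is doubled at every step, it is $O(2^{-k/2})$ by (3.2). The speed at which $\bar\theta(\varepsilon)$ tends to $v$ depends on the problem.

The two corollaries of [4] extend as follows.

**Corollary 3.7.** *Almost surely, every accumulation point of every run is an optimal solution of (1.1).*

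*Proof.* The functions $\varphi_N$ and $\varphi$ are equicontinuous on bounded sets. By the strong law on a countable dense set, almost surely $\varphi_N\to\varphi$ uniformly on bounded sets. Lemma 3.2 then gives $\varphi(x^*)=0$ at every accumulation point $x^*$. Hence $x^*\in X$, and $f(x^*)=v_*\le\theta(0)$. ∎

**Corollary 3.8.** *Let the problem be convex. Then $f(x_k)\to\theta(0)$ almost surely if and only if $\theta$ is lower semicontinuous at zero. In all cases, the limit depends on $\mu$ only through its null sets.*

*Proof.* The first statement follows from $v_*=v$. For the second, use (3.9) with the Monte Carlo rule. The function $w$ does not depend on $\mu$, and equivalent measures have equivalent $n$-fold products. ∎

The same lemmas give a criterion for consistency of the scenario approach without coercivity.

**Corollary 3.9.** *Let the problem be convex, let $s_1,s_2,\dots$ be independent with law $\mu$, and put*

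$$p_N=\inf\{f(x)\mid g(x,s_i)\le0,\ i=1,\dots,N\}.$$

*If $\theta$ is lower semicontinuous at zero, then $p_N\to\theta(0)$ almost surely. If some $\bar x$ satisfies $\max_{s\in\Omega}g(\bar x,s)<0$, then $p_N\to v$ almost surely, so lower semicontinuity is also necessary.*

*Proof.* Put $w_N=w(\delta_{s_1},\dots,\delta_{s_N})$. Choose $y_N$ with $\varphi_N(y_N)\le1/N$ and $f(y_N)\le w_N+1/N$. Lemmas 3.3 and 3.5, together with $w_N\le v_*$, give $w_N\to v$ almost surely. The first claim follows from $w_N\le p_N\le\theta(0)$.

Suppose that $g(\bar x,\cdot)\le-\gamma<0$ on $\Omega$. If $g(x,s_i)\le t$ for $i\le N$ and $\alpha=t/(t+\gamma)$, then $(1-\alpha)x+\alpha\bar x$ satisfies the sampled constraints. Thus $p_N\le(1-\alpha)f(x)+\alpha f(\bar x)$. Taking the infimum over $x$ and letting $t\downarrow0$ gives $p_N=w_N$. ∎

## 4. Examples and Impossibility Results

The first example shows that the order $n/N$ in Lemma 3.4 cannot be improved.

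**Example 4.1.** Let $N>n$ and $\Omega=\{0,1,\dots,n\}$, with $\mu(\{j\})=1/N$ for $j\ge1$. Take the Monte Carlo rule and

$$f(x)=|x|^2,\qquad g(x,0)=-1,\qquad g(x,j)=1-x_j\quad(j\ge1).$$

Since $x_j^2\ge1-2\min\{1,[1-x_j]_+\}$, we have $\bar\theta(\eta)\ge n-2N\eta$.

Put $x_j=1$ if $j$ occurs among the $N$ sample points, and $x_j=0$ otherwise. Then $\varphi_N(x)=0$ and

$$\mathbb Ef(x)=n\big(1-(1-1/N)^N\big)\le3n/4.$$

By Markov's inequality, with probability at least $1/7$ we have $f(x)<7n/8\le\bar\theta\big(n/(16N)\big)$.

In the rest of this section, $\Omega=[0,1]$ and $\mu$ is Lebesgue measure. The next example shows that the theorem of [4] fails for every quadrature sequence fixed in advance.

**Example 4.2.** Let $Z\subset[0,1]$ be nonempty and closed, and let $a\ge0$ be a $C^\infty$ function with zero set $Z$. Consider

$$\min\ x_1^2\quad\text{s.t.}\quad1-x_1-a(s)x_2\le0\quad\text{for all }s\in[0,1]. \tag{4.1}$$

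The point $(1,0)$ is optimal, and $(2,0)$ is strictly feasible. A finite subproblem has asymptotic value $1$ if it uses an index in $Z$, and $0$ otherwise. By (3.9), $v=1$ if $\mu(Z)>0$, and $v=0$ if $\mu(Z)=0$.

Now prescribe any sequence of finitely supported probability measures in place of $\mu_{N_k}$. Their nodes form a countable set, so we can choose $Z$ of positive measure that avoids all of them. At each iteration, the point $(0,x_2)$ satisfies the constraints at the current nodes when $x_2$ is large. Hence the objective values are at most $e_k$ and tend to $0$. With exact integration or any unbiased rule, they tend almost surely to the optimal value $1$.

Adaptive choice of the nodes does not remove the difficulty. A *finite-query method* is given $f$, $\Omega$ and $\mu$. At iteration $k$ it adaptively inspects finitely many indices $s$ and returns a real number $y_k$, for example $f(x_k)$. An inspection reveals $g(x,s)$ and all its partial derivatives, for every $x\in\mathbb R^n$. Computation is unrestricted.

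Algorithm 2.1 with a finite rule is such a method. Methods that are also given Lipschitz bounds in $s$, or an oracle for $\max_sg(x,s)$, lie outside this model.

Call a problem *regular* if its data are $C^\infty$, it satisfies (1.2), it has a strictly feasible point, and $\theta$ is lower semicontinuous at zero. Its optimal value need not be attained. With exact integration and linearly growing $\psi$, the objective values converge to $\theta(0)$ on every regular problem.

**Theorem 4.3.**

(i) *For every deterministic finite-query method, there is a regular convex problem with $n=2$ on which $y_k$ does not converge to $\theta(0)$.*

(ii) *For every randomized finite-query method, there is a regular problem with $n=1$, having an optimal solution, on which $y_k$ does not converge to $\theta(0)$ in probability.*

*Proof.* Both parts use a resisting oracle in the manner of [20].

(i) Suppose that a method succeeds on all regular convex problems with $n=2$. Choose a convex $C^\infty$ function $\sigma$ with $\sigma(y)=0$ for $y\le0$ and $\sigma(y)=y-\frac12$ for $y\ge1$. Then $[y-\frac12]_+\le\sigma(y)\le[y]_+$. For $J\in\{0,1,\dots,\infty\}$, let $P_J$ be the problem with $f(x)=x_1^2$ and

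$$g_J(x,s)=\frac72-x_1-x_2+\sum_{j=1}^J2^{-j}\chi_j(s)\,\sigma(x_2-j). \tag{4.2}$$

The $C^\infty$ functions $\chi_j:\mathbb R\to[0,1]$ are chosen below. The sum is locally finite in $x$, so every $g_J$ is $C^\infty$ and convex in $x$. The point $(4,0)$ is strictly feasible.

For finite $J$ and $x_2\ge0$, we have $g_J((0,x_2),s)\le\frac72-2^{-J}x_2$. Hence $\theta\equiv0$ for $P_J$, and $P_J$ is regular.

Suppose that $\chi_1,\dots,\chi_J$ have been chosen. On $P_J$ the method returns $y_{k_J}<1/2$ at some iteration $k_J\ge J$. Let $Q_J$ be the finite set of indices inspected up to then. Choose $\chi_{J+1}$ to vanish near $Q_0\cup\dots\cup Q_J$ and to equal $1$ outside a set of measure at most $2^{-J-2}$.

The problems $P_\infty$ and $P_J$ give the same answers on $Q_J$. Therefore the method returns $y_{k_J}<1/2$ on $P_\infty$ for every $J$.

The set $S\subset[0,1]$ on which all $\chi_j$ equal $1$ has measure at least $1/2$. For $s\in S$,

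$$g_\infty(x,s)\ge\frac72-x_1-\sum_{j\ge1}2^{-j}\Big(j+\frac12\Big)=1-x_1.$$

Thus $\theta(\varepsilon)\ge(1-2\varepsilon)^2$ for $0\le\varepsilon\le1/2$. On the other hand, dominated convergence gives

$$\max_sg_\infty(x,s)\le\frac72-x_1+\sum_{j\ge1}2^{-j}\big(\sigma(x_2-j)-x_2\big)\longrightarrow1-x_1\qquad(x_2\to\infty).$$

Every $x_1>1$ is therefore the first coordinate of a feasible point. So $P_\infty$ is regular with $\theta(0)=1$, a contradiction.

(ii) Suppose that a randomized method succeeds on all the stated problems. Choose $C^\infty$ functions $f,\beta:\mathbb R\to[0,1]$ such that $f=1$ on $(-\infty,1]$, $f=0$ on $[2,\infty)$, $\beta=1$ on $[0,1]$, and $\beta=0$ outside $(-1,2)$. Let $P_J$ have objective $f$ and constraint

$$g_J(x,s)=-1+\sum_{j=1}^J\beta(x-j)\,b_j(s). \tag{4.3}$$

Here $b_j\ge0$ is a $C^\infty$ function with integral $2$, supported in a closed interval $I_j\subset[0,1]$ chosen below. The point $x=0$ is strictly feasible.

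For finite $J$, the point $J+2$ is feasible, so $\theta\equiv0$. For $J=\infty$, every $x\ge1$ has $\varphi(x)\ge1$, so $\theta(\varepsilon)=1$ for $0\le\varepsilon<1$. All these problems are regular and have optimal solutions.

Run the method on all of them with the same random seed. Once $I_1,\dots,I_J$ are fixed, choose $k_J\ge J$ such that $\mathbb P(y_{k_J}<1/2)\ge3/4$ on $P_J$. Let $Q_J$ be the random finite set inspected up to that iteration.

To choose $I_j$, put $Q=Q_0\cup\dots\cup Q_{j-1}$ and take an integer $L\ge1$ with $\mathbb P(|Q|>L)\le2^{-j-3}$. Consider $2^{j+3}L$ disjoint closed intervals of equal positive length in $[0,1]$. On the event $|Q|\le L$, at most $L$ of them meet $Q$. By averaging, one of them, which we call $I_j$, satisfies

$$\mathbb P(Q\cap I_j\ne\emptyset)\le2^{-j-2}.$$

With probability at least $3/4$, the set $Q_J$ misses every $I_j$ with $j>J$. The runs on $P_J$ and $P_\infty$ then agree through iteration $k_J$. Hence $\mathbb P(y_{k_J}<1/2)\ge1/2$ on $P_\infty$ for every $J$, although $\theta(0)=1$. This is a contradiction. ∎

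The last construction also shows that the inequality $v_*\le v$ in Theorem 3.6 can be strict. The lengths of the intervals $I_j$ are summable, so almost every index belongs to only finitely many of them. Almost surely, the constraints in any finite Monte Carlo sample are therefore satisfied by all large $x$. Thus $v_*=0$ and $v=1$ for this nonconvex problem.
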